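# Exact Order Asymptotics for Multivariate Fault Detection with Fault Frequency Content Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $\mathcal H_-/\mathcal H_2$ fault detection for linear time-invariant systems, with exact disturbance decoupling and faults confined to known frequency bands. Dong, Pan, Pequito and Mohajerin Esfahani reformulated this design as a non-convex bilinear program, whose optimal value was left undetermined. We determine that value asymptotically in the filter order, including the exact constant. Suppose that the bands form $\kappa$ arcs that do not cover the unit circle, and that two rank conditions hold on them. Then the best ratio of noise gain to fault sensitivity over all filters with denominator degree $n$ is
$$\gamma_\infty+(4\mathfrak c+o(1))\sqrt{\kappa n}\;e^{-\pi\sqrt{n/\kappa}},\qquad n\to\infty,$$
with $\gamma_\infty$ and $\mathfrak c$ in closed form. A second expansion covers all filters of a given state dimension. When the constants are positive, explicit filters attain both expansions without any optimization, and $o(\sqrt n)$ additional poles let the explicit design outperform the global optimum of order $n$.

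## 1. Introduction

A fault detection filter has to react to faults while ignoring disturbances and attenuating noise. When the faults are known to occupy certain frequency bands, the filter can reject the noise outside them. A filter of finite order does so imperfectly. It is therefore natural to ask how well the best filter of a given order performs, and how to find it.

**Fault detection:** Without an order constraint, several norm-based detection problems have analytic solutions. Liu and Zhou [2] solve the $\mathcal H_-/\mathcal H_\infty$ problem and related ones through a Riccati equation, and Liu's dissertation [3] also treats an $\mathcal H_-/\mathcal H_2$ criterion. Ideal frequency selectors appear as infinite-order optima in [4]. Finite-frequency designs of fixed order, such as [5], rely on the generalized Kalman–Yakubovich–Popov (GKYP) lemma [6].

The closest work is that of Dong et al. [1], set in the differential-algebraic framework of [7]. Their Theorem 3.1 expresses the joint design of numerator and denominator through bilinear matrix inequalities. These are handled by alternating optimization, with no bound on the distance to the optimum. The suboptimality gap in [1] concerns estimation with fixed poles only. A later design with prior fault information [8] also ends in bilinear inequalities. We know of no earlier order-dependent lower bound for the detection problem of [1] with free poles.

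**Rational approximation:** Root-exponential rates go back to Newman [9]. Vyacheslavov [10] proved that the best $L^1[-1,1]$ error for $\operatorname{sign}x$ lies between constant multiples of $\sqrt n\,e^{-\pi\sqrt n}$, and he also treated piecewise analytic functions [11]. Andersson [12] obtained this order for a related quadrature problem. Stahl [13] found the exact constant for uniform approximation of $x^\alpha$. The problem that arises here is one-sided and matrix-valued, with several bands and a matrix weight. We borrow Newman's quotient construction, the tapered node spacing discussed in [14], and the classical idea of bounding errors from below by integrals of Blaschke products [9, 12].

**Main contributions:** Under Assumptions 2.1 and 2.2 below, the following results are proved.

- **Global optimum with exact constant:** The optimal value of the design problem behind [1, Theorem 3.1], with free poles, is determined up to an error that is negligible compared with its distance to the infinite-order limit (Theorem 3.1(ii)).
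- **Optimal use of filter states:** The same is done for all filters of a given McMillan degree (Theorem 3.1(iii)). This identifies the asymptotic cost of the common denominator used in [1].
- **Explicit design with suboptimality gap:** If the noise is nondegenerate at the band edges, explicit filters attain both expansions (Theorem 4.1 and Corollary 4.2).

These results are asymptotic in the order. They do not identify the exact optimizer at a prescribed small order.

Section 2 states the problems, Section 3 gives the performance limits, and Section 4 gives the design. Section 5 contains the proofs, Section 6 an example, and Section 7 the conclusions.

**Notation.** The imaginary unit is $j$, the unit circle is $\mathbb T$, and the open unit disk is $\mathbb D$. We write $\langle X\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}X(e^{j\theta})\,d\theta$. The indicator of $E$ is $1_E$, and $s_+=\max\{s,0\}$. The symbols $X^*$, $X^\dagger$ and $\|X\|$ denote the conjugate transpose, the pseudo-inverse and the Frobenius norm. Poles of matrices are counted with McMillan multiplicity. The relation $x\lesssim y$ means $x\le cy$ with $c$ independent of the filter and its order.

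## 2. Model Description and Problem Statement

As in [1], the plant is
$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+B_dd(k)+B_\omega\omega(k)+B_ff(k),\\
y(k)&=Cx(k)+Du(k)+D_\omega\omega(k)+D_ff(k),
\end{aligned}
$$
with state $x\in\mathbb R^{n_x}$, disturbance $d$, white noise $\omega$ and fault $f\in\mathbb R^{n_f}$. Put
$$
H(z)=\begin{bmatrix}A-zI&B_d\\C&0\end{bmatrix},\quad
L=\begin{bmatrix}0&B\\-I&D\end{bmatrix},\quad
W=\begin{bmatrix}B_\omega\\D_\omega\end{bmatrix},\quad
G=\begin{bmatrix}B_f\\D_f\end{bmatrix}.
$$
A filter $F$ generates the residual $r=FL[y^\top\ u^\top]^\top\in\mathbb R^{n_r}$. It is *admissible* if it is real rational and strictly proper, has all poles in $\mathbb D$, and satisfies $FH=0$. In that case $r=-FW[\omega]-FG[f]$, up to a decaying transient.

**Assumption 2.1** (Fault frequency content). Let $\bar\Theta$ be the set of fault frequencies. The set $E=\{e^{\pm j\theta}:\theta\in\bar\Theta\}$ is a union of $\kappa\ge1$ disjoint closed arcs of positive length, and $E\ne\mathbb T$.

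The $2\kappa$ endpoints of the arcs are called *edges* and form the set $\partial E$. Each edge is *initial* or *terminal* for the counterclockwise orientation. Conjugation exchanges the two types, so $\pm1$ are not edges.

Let the rows of $N_H(z)$ be a real minimal polynomial basis of the left kernel of $H(z)$. Every admissible filter has the form $F=QN_H$, with $Q$ rational and without poles on $\mathbb T$. Set $G_0=N_HG$ and $W_0=N_HW$.

**Assumption 2.2** (Rank conditions). On $E$, the matrix $G_0(z)$ has full column rank and $[W_0(z)\ \ G_0(z)]$ has constant rank.

The first condition is necessary for positive fault sensitivity. The second holds, for instance, if $W_0$ has full row rank on $E$, but it also allows singular noise.

The performance of an admissible filter is the ratio
$$
\gamma(F)=\frac{\|FW\|^2_{\mathcal H_2}}{\|FG\|^2_{\mathcal H_-(\bar\Theta)}}
=\frac{\langle\|FW\|^2\rangle}{\min_{z\in E}\lambda_{\min}\big((FG)^*FG\big)},
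$$
which is set to $+\infty$ if the denominator vanishes.

**Problem 1** (Given denominator degree). *Find the infimum $\gamma_n$ of $\gamma(F)$ over admissible $F=\mathcal N/a$, where $\mathcal N$ is a polynomial matrix and $a$ is a scalar polynomial of degree at most $n$ with roots in $\mathbb D$.*

**Problem 2** (Given state dimension). *Find the infimum $\hat\gamma_\nu$ of $\gamma(F)$ over admissible $F$ of McMillan degree at most $\nu$.*

The residual dimension $n_r$ is free in both problems. Our lower bounds hold for every $n_r$, and our filters have $n_r=n_f$. The expansions below are therefore unchanged if any $n_r\ge n_f$ is prescribed.

**Remark 2.3** (Relation to the bilinear program). Problem 1a of [1], which is the subject of [1, Theorem 3.1], uses the filters of Problem 1 with $n=d_N+1$. It minimizes $\alpha\eta_1-(1-\alpha)\eta_2$ subject to $\|FW\|^2_{\mathcal H_2}\le\eta_1$ and $\|FG\|^2_{\mathcal H_-(\bar\Theta)}\ge\eta_2$. By scaling $F$, a positive pair $(\eta_1,\eta_2)$ is feasible if $\eta_1>\gamma_n\eta_2$ and infeasible if $\eta_1<\gamma_n\eta_2$. Thus $\gamma_n$ describes the whole trade-off. For finite $\gamma_n$, the weighted objective has infimum $-\infty$ if $\alpha\gamma_n<1-\alpha$, and $0$ otherwise.

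## 3. Fault Detection: Global Performance Limits

On $\mathbb T$, let $\Xi=W_0W_0^*+G_0G_0^*$ and define
$$
F_0=(G_0^*\Xi^\dagger G_0)^{-1}G_0^*\Xi^\dagger N_H,\qquad \Sigma=F_0WW^\top F_0^*. \tag{1}
$$
At each frequency, these are the best linear unbiased estimator of the fault and its covariance, in Rao's form [15]. If $W_0$ has full row rank, then $\Sigma=(G_0^*(W_0W_0^*)^{-1}G_0)^{-1}$.

Wherever $\Xi$ has maximal rank, and in particular on $E$, the matrix $\Xi^\dagger$ agrees with one real rational function. We therefore regard $F_0$ and $\Sigma$ as real rational matrices without poles on $E$. They satisfy $F_0H=0$ and $F_0G=I$, but $F_0$ need not be stable or proper.

The geometry of the bands enters through the lengths
$$
\ell_p=\frac{\prod_{p'\text{ of the opposite type to }p}|p-p'|}{\prod_{p'\ne p\text{ of the same type as }p}|p-p'|},\qquad p\in\partial E .
$$
For a positive semidefinite weight $X$ of size $n_X\times n_X$, define
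$$
\mathfrak c(X)=\prod_{p\in\partial E}\Big(\ell_p\,\big(\det X(p)\big)^{1/n_X}\Big)^{1/(2\kappa)} .
$$

**Theorem 3.1** (Optimal detection: exact order asymptotics). *Suppose Assumptions 2.1 and 2.2 hold, and let $\gamma_\infty=\langle1_E\operatorname{tr}\Sigma\rangle$.*

*(i) Every admissible filter satisfies $\gamma(F)\ge\gamma_\infty$.*

*(ii) As $n\to\infty$,*
$$
\gamma_n=\gamma_\infty+\big(4\mathfrak c(\operatorname{tr}\Sigma)+o(1)\big)\sqrt{\kappa n}\;e^{-\pi\sqrt{n/\kappa}}. \tag{2}
$$

*(iii) As $\nu\to\infty$,*
$$
\hat\gamma_\nu=\gamma_\infty+\big(4\mathfrak c(\Sigma)+o(1)\big)\sqrt{\kappa n_f\nu}\;e^{-\pi\sqrt{\nu/(\kappa n_f)}}. \tag{3}
$$

*Proof.* See Section 5.1 for the lower bounds and Section 5.2 for the upper bounds. ∎

The exponents do not depend on the plant dynamics, and the constants depend on them only through $\Sigma$ at the edges. If $\mathfrak c=\mathfrak c(\operatorname{tr}\Sigma)>0$, inverting (2) shows that the least $n$ with $\gamma_n\le\gamma_\infty+\delta$ is
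$$
\frac{\kappa}{\pi^2}\Big(\log\frac{4\kappa\mathfrak c\log(1/\delta)}{\pi\delta}+o(1)\Big)^2,\qquad\delta\to0 .
$$

**Remark 3.2** (Cost of a common denominator). With $n_r=n_f$, the realization in [1] has $n_fn$ states. If $\Sigma\succ0$ at the edges, then
$$
\frac{\gamma_n-\gamma_\infty}{\hat\gamma_{n_fn}-\gamma_\infty}\longrightarrow\prod_{p\in\partial E}\Big(\frac{\operatorname{tr}\Sigma(p)/n_f}{(\det\Sigma(p))^{1/n_f}}\Big)^{1/(2\kappa)}\ge1 .
$$
A common denominator therefore has the optimal exponent. It has the optimal constant exactly when every $\Sigma(p)$ is a multiple of the identity.

**Remark 3.3** (Stability margin). Suppose $\Sigma\succ0$ at the edges. If the filter poles are confined to a fixed compact subset of $\mathbb D$, then $\gamma(F)-\gamma_\infty\gtrsim1/\nu$ for McMillan degree at most $\nu$ (see Section 5.1). The rate in (3) thus requires poles that approach $\mathbb T$, and hence slowly decaying modes.

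## 4. Fault Detection: Explicit Design and Suboptimality Gap

### 4.1. Filter design

The design places scalar band selectors after a stabilized version of $F_0$. Let
$$
\xi(z)=c_0\prod_{p\text{ initial}}(z-p)\Big/\prod_{p\text{ terminal}}(z-p),
$$
where $|c_0|=1$ is chosen so that $\xi>0$ in the interior of $E$. The zeros and poles of $\xi$ interlace on $\mathbb T$. Hence $\xi$ is real on $\mathbb T$ and increases through $\mathbb R$, with nonzero derivative, between consecutive poles. Moreover $\xi(\bar z)=1/\xi(z)$ on $\mathbb T$.

For an initial edge $p$, let $z_p:[-1,1]\to\mathbb T$ be the inverse branch of $\xi$ with $z_p(0)=p$. For a terminal edge, use $1/\xi$ instead. These $2\kappa$ branches tile $\mathbb T$. They satisfy $|z_p'(0)|=\ell_p$ and $z_{\bar p}=\overline{z_p}$, and $z_p(x)\in E$ exactly when $x\ge0$.

Let $\mathcal Z\subset\mathbb T\setminus E$ be the set of poles of $F_0$ on $\mathbb T$. Put $\varsigma_p=1$ for initial edges, $\varsigma_p=-1$ for terminal edges, and $\sigma_i=\pi\sqrt{2i-1}$ for $i\ge1$.

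---

**Algorithm 1.** Construction of the band selector $\psi_{w,\varepsilon}$

*Input:* a small $\varepsilon>0$ and a real rational weight $w\ge0$ on $\mathbb T$ that is positive at the edges and has no poles on $\mathbb T\setminus\mathcal Z$.

*Step 1.* **Parameters.** Set $\Lambda_p=\log(\ell_pw(p)/\varepsilon)$, $\Lambda_*=\max_p\Lambda_p$, $s_0=2\log\Lambda_*$, $M=\lceil\log\Lambda_*\rceil$ and $\lambda=\Lambda_*^{1/2}$.

*Step 2.* **Nodes.**

(a) Let the multiset $\mathcal S_0$ contain $\pm(\Lambda_*-\sigma_i)$ whenever $0\le\Lambda_*-\sigma_i\le s_0$.

(b) Add to $\mathcal S_0$ $M$ copies of each of $0$, $\pm s_0$ and $\pm\log|\xi(z)|$, $z\in\mathcal Z$.

(c) For each edge $p$, let $\mathcal S_p$ consist of the numbers $\Lambda_p-\sigma_i$ that exceed $s_0$.

*Step 3.* **Squared gain.** For $z=e^{j\theta}$, set
$$
\beta(z)=\prod_{s\in\mathcal S_0}\frac{\xi(z)-e^{-s}}{\xi(z)+e^{-s}}\ \prod_{p\in\partial E}\prod_{s\in\mathcal S_p}\frac{z-z_p(e^{-s})}{z-z_p(-e^{-s})},
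$$
$$
g(z)=\lambda\varepsilon+\sum_{p\in\partial E}\frac{4(1+\lambda^{-1/2})\,\varepsilon\,\varsigma_p\sin(\theta-\arg p)/w(p)+\lambda\varepsilon^2}{|z-p|^2+\varepsilon^2},\qquad R=\frac{1+g}{1+|\beta|^2}.
$$

*Step 4.* **Spectral factor.** Return a real, stable, proper $\psi_{w,\varepsilon}$ of least degree with $|\psi_{w,\varepsilon}|^2=R$ on $\mathbb T$.

---

For Problem 2, the fault directions are first rotated. Let $V$ be a real rational matrix, unitary on $\mathbb T$, such that $V\Sigma V^*$ is diagonal at every edge. Such a matrix is constructed in Section 5.2. Put $w_l=(V\Sigma V^*)_{ll}$. Fix a real, stable, scalar all-pass function $b_0$ such that $b_0F_0$ and $b_0VF_0$ are strictly proper and have no poles in $|z|>1$.

**Theorem 4.1** (Optimal detection: explicit filters). *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) Let $\operatorname{tr}\Sigma>0$ at the edges, and set*
$$
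F_n=\psi_{\operatorname{tr}\Sigma,\varepsilon}\,b_0F_0,\qquad \varepsilon=\mathfrak c(\operatorname{tr}\Sigma)\,e^{-\pi\sqrt{(n-n^{1/4})/\kappa}}.
$$
*For large $n$, the filter $F_n$ is feasible in Problem 1, and $\gamma(F_n)$ has the expansion (2).*

*(ii) Let $\Sigma\succ0$ at the edges, and set*
$$
\hat F_\nu=\operatorname{diag}(\psi_{w_1,\varepsilon},\dots,\psi_{w_{n_f},\varepsilon})\,b_0VF_0,\qquad\varepsilon=\mathfrak c(\Sigma)\,e^{-\pi\sqrt{(\nu-\nu^{1/4})/(\kappa n_f)}}.
$$
*For large $\nu$, the filter $\hat F_\nu$ is feasible in Problem 2, and $\gamma(\hat F_\nu)$ has the expansion (3).*

*Proof.* See Section 5.2. ∎

### 4.2. Suboptimality gap

**Corollary 4.2** (Suboptimality gap with free poles). *Under the hypotheses of Theorem 4.1(i),*
$$
0\le\gamma(F_n)-\gamma_n=o(\gamma_n-\gamma_\infty).
$$
*Moreover, for each fixed $\delta>0$, we have $\gamma(F_{n+\lceil\delta\sqrt n\rceil})<\gamma_n$ for all large $n$.*

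*Proof.* Both $\gamma(F_n)$ and $\gamma_n$ satisfy (2) with a positive constant. Adding $\lceil\delta\sqrt n\rceil$ to the order multiplies the excess over $\gamma_\infty$ by $e^{-\pi\delta/(2\sqrt\kappa)}+o(1)$. ∎

**Remark 4.3** (Certificate at a given order). For any filter $F$ that is feasible in Problem 1, including one found by alternating optimization, $\gamma_\infty\le\gamma_n\le\gamma(F)$. This computable gap is valid at every order.

## 5. Technical Proofs of Main Results

### 5.1. Proofs of the lower bounds

The first lemma is the Gauss–Markov inequality [15].

**Lemma 5.1** (Pointwise noise bound). *If $F$ is admissible and $T=FG$, then $\|FW\|^2\ge\operatorname{tr}(T^*T\Sigma)$ almost everywhere on $\mathbb T$.*

*Proof.* Let $\Pi=(G_0^*\Xi^\dagger G_0)^{-1}$. Then (1) gives $\Sigma+I=\Pi G_0^*\Xi^\dagger\Xi\,\Xi^\dagger G_0\Pi=\Pi$. The matrix $(\Xi^\dagger)^{1/2}G_0\Pi G_0^*(\Xi^\dagger)^{1/2}$ is an orthogonal projection, and the range of $G_0$ lies in that of $\Xi$. Hence $G_0\Pi G_0^*\preceq\Xi$, that is, $G_0\Sigma G_0^*\preceq W_0W_0^*$. Write $F=QN_H$, multiply by $Q$ and $Q^*$, and take traces. ∎

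The next lemma is the main step.

**Lemma 5.2** (Matrix majorants). *Let $X$ be an $n_X\times n_X$ rational matrix that is positive semidefinite on $\mathbb T$, and finite and positive definite at the edges. Put $K=\kappa n_X$ and $\Lambda=\pi\sqrt{\nu/K}$. Let $S$ be a rational matrix with no poles on $\mathbb T$, at most $\nu$ poles in $\mathbb D$, and $S\succeq1_EI$ on $\mathbb T$. Then, uniformly in $S$ as $\nu\to\infty$,*
$$
\Delta:=\big\langle\operatorname{tr}\big((S-1_EI)X\big)\big\rangle\ge\Big(\frac{4K}{\pi}\mathfrak c(X)-o(1)\Big)\Lambda e^{-\Lambda}.
$$

*Proof.* Fix $\rho\in(0,1)$. Implied constants may depend on $\rho$, $X$ and $E$.

*Step 1: Reduction to one band.* The function $\varphi=(1+j\xi)/(1-j\xi)$ is a Blaschke product of degree $\kappa$. The set $E$ is the preimage under $\varphi$ of the closed upper half circle $\mathbb T_+$. The edges are the preimages of $\pm1$, and $|\varphi'(p)|=2/\ell_p$.

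Let the entries of the row $v=(v_1,\dots,v_\kappa)$ be an orthonormal basis of the model space $H^2(\mathbb D)\ominus\varphi H^2(\mathbb D)$. Its reproducing kernel is
$$
v(z)v(z')^*=\frac{1-\varphi(z)\overline{\varphi(z')}}{1-z\overline{z'}} .
$$
Thus, for $\zeta\in\mathbb T$, the matrices $v^*v/|\varphi'|$ at the $\kappa$ preimages of $\zeta$ are mutually orthogonal rank-one projections (compare Clark [16]). For a matrix function $Y$ on $\mathbb T$, define
$$
Y^\varphi(\zeta)=\sum_{\varphi(z)=\zeta}\frac{v(z)^*v(z)}{|\varphi'(z)|}\otimes Y(z).
$$
In an orthonormal basis that does not depend on $Y$, this matrix is block diagonal with blocks $Y(z)$. It is rational when $Y$ is, because $|\varphi'|=z\varphi'/\varphi$ on $\mathbb T$ and the sum is symmetric in the preimages.

With $\Upsilon=(X/|\varphi'|)^\varphi$, a change of variables gives
$$
\Delta=\big\langle\operatorname{tr}\big((S^\varphi-1_{\mathbb T_+}I)\Upsilon\big)\big\rangle,\qquad S^\varphi\succeq1_{\mathbb T_+}I,\qquad\det\Upsilon(1)\det\Upsilon(-1)=\big(\mathfrak c(X)/2\big)^{2K}. \tag{4}
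$$

The $K\times K$ matrix $S^\varphi$ still has at most $\nu$ poles in $\mathbb D$. To see this, let $\mathsf C(zI-\mathsf A)^{-1}\mathsf B$ be the principal part of $S$ in $\mathbb D$, with $\mathsf A$ of size at most $\nu$. The functions $\tilde v_i=\bar z\varphi\bar v_i$ on $\mathbb T$ belong to the model space. For $m\ge1$, the $(i,l)$ block of $\langle\zeta^mS^\varphi\rangle$ is therefore
$$
\langle z\,\tilde v_i\varphi^{m-1}v_lS\rangle=\mathsf C\,\tilde v_i(\mathsf A)\,\varphi(\mathsf A)^{m-1}\,v_l(\mathsf A)\,\mathsf B .
$$
Hence the principal part of $S^\varphi$ has a realization with state matrix $\varphi(\mathsf A)$.

*Step 2: A test function.* Put $c=(\zeta+\zeta^{-1})/2$. Let $c_l\in(-1,1)$ be the real parts of the poles of $\Upsilon^{-1}$ on $\mathbb T$, repeated according to multiplicity. Define
$$
\Omega(\zeta)=\rho\Big(\frac{2c^2}{1+c^2}\Big)^{m_0}\prod_l\frac{2(c^2-c_l^2)}{(1-c_l^2)(1+c^2)}\cdot\frac{(1+c)^2\Upsilon(1)^{1/2}+(1-c)^2\Upsilon(-1)^{1/2}}{2(1+c^2)} .
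$$
This matrix is finite and Hermitian on $\mathbb T$, and finite and positive definite on $[-1,1]$. It satisfies $\Omega(\pm1)^2=\rho^2\Upsilon(\pm1)$.

For a fixed large $m_0$ we have $\Omega^2\preceq\Upsilon$ on $\mathbb T$. Near $\pm1$ this holds by continuity, simultaneously for all $m_0\ge0$. Elsewhere, the product over $l$ cancels the poles of $\Upsilon^{-1}$, and the $m_0$-th power tends to zero uniformly. By (4),
$$
\det\Omega(1)\det\Omega(-1)=w_0^K,\qquad w_0:=\rho^2\mathfrak c(X)/2 . \tag{5}
$$

The matrix $\Omega S^\varphi\Omega$ has at most $\nu+O(1)$ poles in $\mathbb D$, which we cancel by the standard inner factor. Realize its principal part minimally as $\mathsf C_1(\zeta I-\mathsf A_1)^{-1}\mathsf B_1$ with $\mathsf A_1\mathsf A_1^*+\mathsf B_1\mathsf B_1^*=I$. Complete $[\mathsf A_1\ \mathsf B_1]$ to a unitary matrix by rows $[\mathsf C_2\ \mathsf D_2]$, and set
$$
U(\zeta)=\mathsf D_2^*+\zeta\mathsf B_1^*(I-\zeta\mathsf A_1^*)^{-1}\mathsf C_2^* .
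$$
Then $U$ is analytic on $\overline{\mathbb D}$ and unitary on $\mathbb T$, and $\det U$ is a Blaschke product whose zeros are the eigenvalues of $\mathsf A_1$. Since $(\zeta I-\mathsf A_1)^{-1}\mathsf B_1U=(I-\zeta\mathsf A_1^*)^{-1}\mathsf C_2^*$, the product $\Omega S^\varphi\Omega U$ is analytic on $\overline{\mathbb D}$.

Fix a finite scalar Blaschke product $b$ such that $b\Omega$ and $b\Omega^2$ are analytic on $\overline{\mathbb D}$. Define
$$
h(\zeta)=(bU)(\zeta)\,\big((bU)(\bar\zeta)\big)^*,\qquad Y(\zeta)=j\rho\zeta h\,(I+j\rho\zeta h)^{-1}.
$$
The function $h$ is analytic and contractive on $\overline{\mathbb D}$, unitary on $\mathbb T$, and positive semidefinite on $[-1,1]$. Because $\operatorname{Re}\frac{x}{1+x}\le\frac12$ for $|x|<1$, we have $Y+Y^*\preceq I$ on $\mathbb T$.

The matrix $\Omega(S^\varphi-1_{\mathbb T_+}I)\Omega$ is positive semidefinite. Also $\langle\Omega S^\varphi\Omega Y\rangle=0$, since the integrand is analytic and vanishes at $0$. Therefore
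$$
\Delta\ge2\operatorname{Re}\big\langle\operatorname{tr}\big(\Omega(S^\varphi-1_{\mathbb T_+}I)\Omega Y\big)\big\rangle=-2\operatorname{Re}\big\langle1_{\mathbb T_+}\operatorname{tr}(\Omega^2Y)\big\rangle .
$$
Deforming $\mathbb T_+$ onto the diameter yields
$$
\Delta\ge\frac\rho\pi\int_{-1}^1\operatorname{tr}\big(\Omega^2h(I+\rho^2t^2h^2)^{-1}\big)\,dt=\frac\rho\pi\int_{-1}^1\big\|b\Omega(I+j\rho th)^{-1}U\big\|^2dt. \tag{6}
$$

*Step 3: Estimates in a strip.* For $u=s+j\tau$ with $|\tau|\le\pi/2$, put $\zeta=\tanh(u/2)$ and
$$
\Phi(u)=\frac{b\Omega\,(I+j\rho\zeta h)^{-1}U}{2\cosh(u/2)},\qquad\mathcal I=\int_{\mathbb R}\|\Phi(s)\|^2ds,\qquad\epsilon=e^{-\Lambda}.
$$
Inequality (6) reads $\Delta\ge2\rho\mathcal I/\pi$. Since $\rho<1$ is arbitrary, it suffices to prove
$$
\mathcal I\ge(4Kw_0-o(1))\Lambda\epsilon . \tag{7}
$$
We may assume $\mathcal I\le4Kw_0\Lambda\epsilon$, as (7) holds otherwise.

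Throughout the strip, $\|\Phi\|\lesssim e^{-|s|/2}$. On its two boundary lines $bU$ is unitary, so
$$
\lambda_{\min}(\Phi\Phi^*)\gtrsim\delta_0(s)\,e^{-|s|}. \tag{8}
$$
Here $\delta_0=\min\{1,c'|\det\Omega|^2\}$, with $c'$ so large that $\delta_0=1$ for large $|s|$. In particular, $\log\delta_0$ is integrable on each line.

Define $\mathcal D(\tau)=\int_{-\Lambda}^{\Lambda}\log|\det\Phi(s+j\tau)|^2ds$ and $\mathcal D_0=2K\Lambda\log w_0-K\Lambda^2$. We claim that
$$
\mathcal D(\pm\tfrac\pi2)=\mathcal D_0+O(\log\Lambda),\qquad\tfrac12\big(\mathcal D(\tfrac\pi4)+\mathcal D(-\tfrac\pi4)\big)\ge\mathcal D_0-\tfrac12K\Lambda^2-O(\log\Lambda). \tag{9}
$$
We treat the factors of $\Phi$ in turn. By (5), the fixed factor $b\Omega/(2\cosh(u/2))$ contributes $\mathcal D_0+O(1)$ on each of the four lines.

The function $\operatorname{tr}\log(I+j\rho\zeta h)$ is analytic and uniformly bounded in the strip. By Cauchy's theorem, its integrals over the horizontal segments $|s|\le\Lambda$ differ by $O(1)$. On the real axis,
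$$
0\le\log|\det(I+j\rho\zeta h)|^2\le\operatorname{tr}h=\|bU\|^2\lesssim\min\{1,e^{|s|}\|\Phi(s)\|^2\}.
$$
Splitting the integral at $|s|=\Lambda-\log\Lambda$ shows that this factor contributes $O(\log\Lambda)$.

It remains to consider $\det U$, which is unimodular on the boundary lines. Take one of its Blaschke factors, with zero at height $\tau_0$. The integral of its log-modulus over the full line at height $\tau$ is piecewise linear in $\tau$, vanishes at $\pm\pi/2$, and has a slope jump of $2\pi$ at $\tau_0$. It therefore equals
$$
-2\big(\tfrac\pi2-\max\{\tau,\tau_0\}\big)\big(\tfrac\pi2+\min\{\tau,\tau_0\}\big).
$$
The values at $\tau=\pm\pi/4$ sum to at least $-\pi^2/2$, and restricting to $|s|\le\Lambda$ only increases them. There are at most $\nu+O(1)$ factors, and $\pi^2\nu=K\Lambda^2$. This proves (9).

*Step 4: The sharp constant.* Applying Jensen's inequality directly to $\Phi$ would lose a factor of two in (7). We recover it by separating positive and negative frequencies.

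Let $\Phi^{\rm per}(u)=\sum_{m\in\mathbb Z}\Phi(u+2m\Lambda)$. For $|s|\le\Lambda$ we have $\|\Phi^{\rm per}-\Phi\|\lesssim e^{-\Lambda+|s|/2}$. Expand $\Phi^{\rm per}(u)=\sum_m\Phi_me^{-j\pi mu/\Lambda}$, and let $\Phi_+$ and $\Phi_-$ be the sums over $m\ge0$ and $m<0$. Parseval's identity gives
$$
\int_{-\Lambda}^\Lambda\big(\|\Phi_+\|^2+\|\Phi_-\|^2\big)ds=2\Lambda\sum_m\|\Phi_m\|^2\le\mathcal I+O(\sqrt\Lambda\,\epsilon). \tag{10}
$$
In particular $\sum_m\|\Phi_m\|^2\lesssim\epsilon$. By the Cauchy–Schwarz inequality, $\|\Phi_\mp(s\pm j\tau)\|^2\lesssim\Lambda\epsilon$ for $\tau\ge\pi/4$. Consequently
$$
\|(\Phi-\Phi_\pm)(s\pm j\tau)\|^2\lesssim\Lambda\epsilon\qquad\text{for }|s|\le\Lambda,\ \tau\in\{\tfrac\pi4,\tfrac\pi2\}. \tag{11}
$$

For $0\le\tau\le\pi/2$, set $\eta(\tau)=\epsilon\Lambda^{-1+16\tau/\pi}$ and
$$
\mathcal M_\pm(\tau)=\int_{-\Lambda}^\Lambda\log\det\big((\Phi_\pm\Phi_\pm^*)(s\pm j\tau)+\eta(\tau)I\big)\,ds .
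$$
As a function of $s\pm j\tau$, the quantity $\eta$ is the squared modulus of an exponential. By the Cauchy–Binet formula, the determinant is then a sum of squared moduli of analytic functions. Its logarithm is thus subharmonic, and it is continuous and periodic in $s$. Hence $\mathcal M_\pm$ is convex.

Any matrices with $\|Z_1-Z_2\|^2\le\eta/\Lambda$ satisfy $Z_1Z_1^*\preceq(1+\Lambda^{-1})(Z_2Z_2^*+\eta I)$. By (11), for large $\Lambda$ this applies to $\Phi$ and $\Phi_\pm$, in either order, on both lines. At $\tau=\pi/4$ it gives
$$
\mathcal M_\pm(\tfrac\pi4)\ge\mathcal D(\pm\tfrac\pi4)-O(1).
$$
At $\tau=\pi/2$, together with (8), it gives
$$
\mathcal M_\pm(\tfrac\pi2)\le\mathcal D(\pm\tfrac\pi2)+K\int_{-\Lambda}^\Lambda\log\Big(1+\frac{O(\Lambda^7e^{|s|-\Lambda})}{\delta_0(s)}\Big)ds+O(1)\le\mathcal D(\pm\tfrac\pi2)+O(\log^2\Lambda).
$$
Convexity gives $\mathcal M_\pm(0)\ge2\mathcal M_\pm(\pi/4)-\mathcal M_\pm(\pi/2)$. With (9), we obtain
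$$
\tfrac12\big(\mathcal M_+(0)+\mathcal M_-(0)\big)\ge\mathcal D_0-K\Lambda^2-O(\log^2\Lambda)=2K\Lambda\log(w_0\epsilon)-O(\log^2\Lambda).
$$
On the other hand, concavity of the logarithm and (10) give
$$
\tfrac12\big(\mathcal M_+(0)+\mathcal M_-(0)\big)\le2K\Lambda\log\Big(\frac{\mathcal I+O(\sqrt\Lambda\,\epsilon)}{4K\Lambda}+\frac\epsilon\Lambda\Big).
$$
The last two inequalities imply (7). ∎

**Proof of Theorem 3.1 (lower bounds).** Let $\gamma(F)<\infty$, and scale $F$ to have unit fault sensitivity. Then $T=FG$ satisfies $T^*T\succeq1_EI$, and Lemma 5.1 gives
$$
\gamma(F)-\gamma_\infty\ge\big\langle\operatorname{tr}\big((T^*T-1_EI)\Sigma\big)\big\rangle\ge0 . \tag{12}
$$
This proves (i). It also proves the lower bounds in (ii) and (iii) when their constants vanish, so we assume that the constants are positive.

For (iii), the matrix $S(z)=T(1/z)^\top T(z)$ has at most $\nu$ poles in $\mathbb D$, because its first factor is analytic there. Apply Lemma 5.2 with $X=\Sigma$, and note that $K\Lambda/\pi=\sqrt{K\nu}$.

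For (ii), the rational matrix $\Sigma/\operatorname{tr}\Sigma$ is positive semidefinite with unit trace on $\mathbb T$, so it has no poles there. The scalar function $S=\operatorname{tr}(T^*T\Sigma)/\operatorname{tr}\Sigma$ majorizes $1_E$. It has at most $n+O(1)$ poles in $\mathbb D$, because $aT$ is a polynomial matrix. The middle term of (12) equals $\langle(S-1_E)\operatorname{tr}\Sigma\rangle$. Apply Lemma 5.2 with $X=\operatorname{tr}\Sigma$. The $O(1)$ additional poles change $\Lambda$ only by $o(1)$. ∎

**Proof of Remark 3.3.** Take $S=T^*T$ and $X=\Sigma$. By Steps 1 and 2, the $O(\nu)$ zeros of $\det(bU)$ stay in a fixed compact subset of $\mathbb D$. Hence, for a small fixed $c''>0$, we have $|\det(bU)(t)|\gtrsim1$ on $[1-c''/\nu,1]$. Now (6) and (12) give the claim. ∎

### 5.2. Proofs of the upper bounds

We first estimate the infinite product that models a single edge.

**Lemma 5.3** (Model product). *There is an absolute constant $c_1$ such that, for all real $u$,*
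$$
\prod_{i\ge1}\tanh^2\frac{u-\sigma_i}2\le\Psi(u):=\min\{1,\ 4e^{-u}+c_1e^{-3u/2}\}.
$$

*Proof.* The zeros of $\cos(u^2/(2\pi))$ in the strip $|\operatorname{Im}u|\le\pi/2$ are the points $\pm\sigma_i$, and they are simple. Hence
$$
J(u)=\frac{\cosh(u/2)}{\cos(u^2/(2\pi))}\prod_{i\ge1}\tanh\frac{\sigma_i-u}2\,\tanh\frac{\sigma_i+u}2
$$
is analytic in the strip. The product has modulus at most one in the strip and exactly one on its boundary. Thus
$$
|J(s\pm j\tfrac\pi2)|^2=\frac{\sinh^2(s/2)+1/2}{\sinh^2(s/2)+\cos^2\big((s^2-\pi^2/4)/(2\pi)\big)} .
$$
The denominator never vanishes, so on the boundary $\log|J|\lesssim e^{-|s|}\lesssim\operatorname{Re}e^{-u/2}$.

On the cross-cuts $\operatorname{Re}u^2=2\pi^2m$, $m\ge1$, the cosine has modulus at least one. The maximum principle between consecutive cross-cuts gives $|J(u)|\lesssim e^{|\operatorname{Re}u|/2}$. The Phragmén–Lindelöf principle therefore extends the bound $\log|J|\lesssim\operatorname{Re}e^{-u/2}$ to the whole strip.

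For real $u\ge0$ we have $|\cos(u^2/(2\pi))|\le1$, $\cosh(u/2)\ge e^{u/2}/2$, and $\prod_i\tanh((\sigma_i+u)/2)=\exp(-O(e^{-u}))$. These give the claim for $u\ge0$. For $u<0$ it is trivial. ∎

**Lemma 5.4** (Band selector). *Fix $w$ as in Algorithm 1. For small $\varepsilon$, we have $R\ge1_E$ on $\mathbb T$, and $\psi_{w,\varepsilon}$ exists and vanishes to order at least $M$ on $\mathcal Z$. As $\varepsilon\to0$,*
$$
\deg\psi_{w,\varepsilon}\le\sum_{p\in\partial E}\frac{\Lambda_p^2}{2\pi^2}+O(\log\Lambda_*),\qquad\langle(R-1_E)w\rangle\le\Big(\frac{4\kappa}\pi+o(1)\Big)\varepsilon\log\frac1\varepsilon .
$$

*Proof.* All the $\Lambda_p$ equal $\log(1/\varepsilon)+O(1)$. We shall use the following counting fact, which is immediate from the definition of $\sigma_i$. For every real $\Lambda'$ and every bounded interval $\mathcal J$,
$$
\#\{i:\Lambda'-\sigma_i\in\mathcal J\}=\pi^{-2}\int_{\mathcal J}(\Lambda'-s)_+\,ds+O(1). \tag{13}
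$$

*Step 1: Local form of $\beta$.* Fix an edge $p$, and put
$$
\beta_p(x)=\prod_{s\in\mathcal S_0\cup\mathcal S_p\cup(-\mathcal S_p)}\frac{x-e^{-s}}{x+e^{-s}},\qquad\text{so that}\quad\beta_p(-x)=1/\beta_p(x).
$$
We claim that, uniformly for $-1\le x\le1$,
$$
|\beta(z_p(x))|=e^{O(1/\Lambda_*)}|\beta_p(x)|. \tag{14}
$$
The products over $\mathcal S_0$ on the two sides have the same modulus, because $\mathcal S_0$ is symmetric. For $s\in\mathcal S_p$ and $y=e^{-s}$, the factor of $\beta$ has modulus $e^{O(y)}|x-y|/|x+y|$, since the divided difference of $z_p$ is smooth and nonzero. The factors of $\beta$ from other edges, and those of $\beta_p$ from $-\mathcal S_p$, have modulus $\exp(O(e^{-|s|}))$. By (13), these exponents sum to $O(\Lambda_*e^{-s_0})=O(1/\Lambda_*)$, which proves (14).

*Step 2: Comparison with the model.* Let $x=e^{-v}$ with $v\ge0$, and let $\Gamma(s)=\log\coth(|s|/2)$. Then $-\log|\beta_p(x)|=\sum_s\Gamma(v-s)$, where $s$ runs over the nodes of $\beta_p$.

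We use the following comparison. Suppose that two multisets lie on one side of a point $s_1$, and that their numbers of points within any distance $u$ of $s_1$ differ by $O(1+u^2)$. Let $v$ lie on the other side, at distance $d_1>0$ from $s_1$. Since $\Gamma'(s)=-1/\sinh s$ for $s>0$, the two sums of $\Gamma(v-s)$ differ by at most a constant times
$$
\int_0^\infty\frac{1+u^2}{\sinh(d_1+u)}\,du\lesssim\Gamma(d_1)+e^{-d_1}\lesssim\Gamma(d_1).
$$
For small $\varepsilon$, this difference is outweighed by $M$ extra nodes at $s_1$.

Leave aside the repeated nodes of Step 2(b) of the algorithm. In the sense of (13), the remaining nodes of $\beta_p$ have density $\pi^{-2}(\Lambda_*-|s|)$ on $[-s_0,s_0]$ and $\pi^{-2}(\Lambda_p-|s|)_+$ elsewhere. This differs by $O(1+(-s)_+)$ from the density of either model sequence $\{\Lambda_p-\sigma_i\}$ or $\{\Lambda_*-\sigma_i\}$. There are three cases.

- If $v>s_0$, the nodes in $(s_0,\infty)$ agree with the first model. Apply the comparison at $s_1=s_0$.
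- If $0<v<s_0$, the nodes in $(0,s_0]$ agree with the second model. Apply the comparison at $s_1=0$ and at $s_1=s_0$.
- If $v\in\{0,s_0\}$, then $\beta_p(x)=0$.

Since $\Psi$ is nonincreasing and $\Lambda_*\ge\Lambda_p$, Lemma 5.3 gives in all cases
$$
\beta_p(x)^2\le\Psi(\Lambda_p-v)=\min\{1,\ 4\mu+c_1\mu^{3/2}\},\qquad\mu=\frac{\varepsilon}{\ell_pw(p)x}. \tag{15}
$$
The nodes associated with $\mathcal Z$ were not used for this bound. Their factors have modulus at most one, and they cancel the poles of $w(z_p(-x))$. Therefore
$$
w(z_p(\pm x))\,\beta_p(x)^2\lesssim\min\{1,\varepsilon/x\},\qquad0<x\le1. \tag{16}
$$

*Step 3: Majorization.* On $E$ we must show $g\ge|\beta|^2$. Let $z=z_p(x)$ with $x>0$, and write its arc distance from $p$ as $\varepsilon t=\ell_px(1+O(x))$. By (14) and (15),
$$
|\beta|^2\le\big(1+O(\Lambda_*^{-1})\big)\min\Big\{1,\ \frac4{w(p)t}+O(t^{-3/2}+\varepsilon)\Big\}.
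$$
The definition of $g$ gives
$$
g\ge\frac{4(1+\lambda^{-1/2})\,t/w(p)+\lambda}{t^2+1}+(\lambda-O(1))\,\varepsilon .
$$
For $t\le1$, this is at least $\lambda/2$, which suffices. For $t\ge1$ and small $\varepsilon$, the fraction is at least
$$
\frac{4(1+\lambda^{-1/2})}{w(p)t}+\frac{\lambda}{3t^2}.
$$
Half of the surplus $4\lambda^{-1/2}/(w(p)t)$ absorbs the relative error $O(\Lambda_*^{-1})$. By the arithmetic–geometric mean inequality, the other half plus $\lambda/(3t^2)$ is $\gtrsim\lambda^{1/4}t^{-3/2}$, which absorbs the term $O(t^{-3/2})$. The term $\lambda\varepsilon$ absorbs $O(\varepsilon)$. Hence $R\ge1$ on $E$.

On all of $\mathbb T$, the summand of $g$ for the edge $p$ can be negative only when $|z-p|\gtrsim\lambda\varepsilon$, and it is then at least $-O(1/\lambda)$. So $1+g>0$, and $R\ge0$.

*Step 4: The integral.* Write $R-1_E=(R_0-1_E)+gR_0$ with $R_0=1/(1+|\beta|^2)$. By (14), for $x>0$ both $1-R_0(z_p(x))$ and $R_0(z_p(-x))$ equal
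$$
\big(1+O(\Lambda_*^{-1})\big)\frac{\beta_p(x)^2}{1+\beta_p(x)^2}.
$$
They enter $\langle(R_0-1_E)w\rangle$ with opposite signs, and $w(z_p(x))|z_p'(x)|$ is smooth near $x=0$. Pairing $x$ with $-x$ and using (16), we obtain
$$
|\langle(R_0-1_E)w\rangle|\lesssim\int_0^1(\Lambda_*^{-1}+x)\min\{1,\varepsilon/x\}\,dx\lesssim\varepsilon .
$$
Next, $|g(z_p(-x))|\lesssim\lambda\min\{1,\varepsilon/x\}$. By (16), the integral of $|g|R_0w$ over $\mathbb T\setminus E$ is $O(\lambda\varepsilon)$. On $E$ we have $gR_0\le g$, and integrating the $2\kappa$ summands gives
$$
\langle1_E\,gw\rangle=\frac{2\kappa}{2\pi}\cdot4(1+\lambda^{-1/2})\,\varepsilon\log\frac1\varepsilon+O(\lambda\varepsilon).
$$
Since $\lambda\to\infty$ and $\lambda=o(\log(1/\varepsilon))$, the integral bound follows.

*Step 5: The degree.* Write $\beta=P_1/P_2$, with polynomials of degree $N=\kappa|\mathcal S_0|+\sum_p|\mathcal S_p|$. By (13),
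$$
N=\frac1{\pi^2}\sum_p\Big(\int_0^{s_0}(\Lambda_*-s)\,ds+\int_{s_0}^{\Lambda_p}(\Lambda_p-s)\,ds\Big)+O(M)=\sum_p\frac{\Lambda_p^2}{2\pi^2}+O(\log\Lambda_*).
$$
The zeros of $P_1$ lie in $E$, and those of $P_2$ lie in $\mathbb T\setminus E$. Both zero multisets are invariant under conjugation, and $g$ is even in $\theta$. Thus
$$
R=\frac{(1+g)|P_2|^2}{|P_1|^2+|P_2|^2}
$$
is a quotient of a nonnegative and a positive cosine polynomial, each of degree at most $N+2\kappa$. The Fejér–Riesz theorem provides $\psi_{w,\varepsilon}$ of degree at most $N+2\kappa$. It inherits from $P_2$ the zeros of order at least $M$ on $\mathcal Z$. ∎

**Proof of Theorem 4.1 and of Theorem 3.1 (upper bounds).** We first construct $V$. At each edge $p$ in the upper half-plane, choose a unitary $V_p$ such that $V_p\Sigma(p)V_p^*$ is diagonal. After multiplication by a phase, $-1$ is not an eigenvalue of $V_p$. By Lagrange interpolation there is a function
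$$
Z(e^{j\theta})=Z_1(\cos\theta)+j\sin\theta\,Z_2(\cos\theta),
$$
with real polynomial matrices $Z_1=-Z_1^\top$ and $Z_2=Z_2^\top$, that takes the skew-Hermitian values $(I-V_p)(I+V_p)^{-1}$ at these edges. Then $V=(I-Z)(I+Z)^{-1}$ is real rational and unitary on $\mathbb T$, with $V(p)=V_p$. The remaining edges follow by conjugation.

Consider $\hat F_\nu$. Put $K=\kappa n_f$ and $\Lambda=\pi\sqrt{(\nu-\nu^{1/4})/K}$, so that $\varepsilon=\mathfrak c(\Sigma)e^{-\Lambda}$. For large $\nu$, the zeros of the selectors cancel all poles of $b_0VF_0$ on $\mathbb T$. Hence $\hat F_\nu$ is admissible, and its $l$-th row has McMillan degree at most $\deg\psi_{w_l,\varepsilon}+O(1)$.

At every edge, $\prod_lw_l(p)=\det\Sigma(p)$. The $2K$ numbers $\log(\ell_pw_l(p)/\varepsilon)$ therefore have mean $\Lambda$, and their deviations from $\Lambda$ do not depend on $\varepsilon$. Their squares sum to $2K\Lambda^2+O(1)$. By Lemma 5.4, the McMillan degree of $\hat F_\nu$ is at most
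$$
K\Lambda^2/\pi^2+O(\log\Lambda)=\nu-\nu^{1/4}+O(\log\nu)\le\nu .
$$

Let $R_l=|\psi_{w_l,\varepsilon}|^2$. On $E$ we have $(\hat F_\nu G)^*\hat F_\nu G=V^*\operatorname{diag}(R_l)V\succeq I$. Moreover $\|\hat F_\nu W\|^2=\sum_lR_lw_l$ and $\sum_lw_l=\operatorname{tr}\Sigma$. Lemma 5.4 gives
$$
\gamma(\hat F_\nu)-\gamma_\infty\le\sum_l\langle(R_l-1_E)w_l\rangle\le\Big(\frac{4K}\pi\mathfrak c(\Sigma)+o(1)\Big)\Lambda e^{-\Lambda}. \tag{17}
$$
As $\Lambda=\pi\sqrt{\nu/K}+o(1)$, this matches the lower bound of Section 5.1.

For $F_n$, the same calculation applies with $K=\kappa$ and the single weight $\operatorname{tr}\Sigma$. All entries of $F_n$ share a stable denominator of degree $\deg\psi_{\operatorname{tr}\Sigma,\varepsilon}+O(1)\le n$. This proves Theorem 4.1, and also Theorem 3.1 when the constants are positive.

If a constant vanishes, construct the selectors from $\Sigma+\delta I$ with $\delta>0$, and keep $F_0$ unchanged. Since $R_l\ge1_E$, enlarging the weights only increases the middle term of (17). The upper bounds therefore hold with $\mathfrak c(\Sigma+\delta I)$ and $\mathfrak c(\operatorname{tr}\Sigma+n_f\delta)$. Letting $\delta\to0$ finishes the proof. ∎

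## 6. An Analytical Example

Consider the plant $x(k+1)=\vartheta x(k)+f(k)+\omega_1(k)$, $y(k)=x(k)+\omega_2(k)$, with $\bar\Theta=[0,\theta_0]$ and $0<\theta_0<\pi$. Here $N_H=[1\ \ z-\vartheta]$, $G_0=1$ and $\Sigma=2+\vartheta^2-2\vartheta\cos\theta$. There is one arc, and $\ell_p=2\sin\theta_0$ at both edges. Theorem 3.1 gives
$$
\gamma_\infty=\frac{(2+\vartheta^2)\theta_0-2\vartheta\sin\theta_0}{\pi},\qquad
\gamma_n-\gamma_\infty\sim8\sin\theta_0\,(2+\vartheta^2-2\vartheta\cos\theta_0)\sqrt n\,e^{-\pi\sqrt n}.
$$

Now take two independent copies of this plant, with the noise amplitude of the second multiplied by $10$. The covariance is proportional to $\operatorname{diag}(1,100)$. By Remark 3.2, the excess ratio of the best common-denominator filter is asymptotically $101/20$ times that of the best filter with the same number of states. The filter $\hat F_\nu$ removes this loss by assigning more poles to the noisier channel.

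## 7. Conclusions

Under Assumptions 2.1 and 2.2, the global optimum of finite-frequency $\mathcal H_-/\mathcal H_2$ fault detection has been determined asymptotically, with its exact constant, for a given denominator degree and for a given state dimension. When the noise is nondegenerate at the band edges, explicit filters attain both expansions. Exact optimization at small orders, and the corresponding order law for fault estimation, are left for future work.
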